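# A Note on a Sharp Dimension Threshold for Intercept Tests in Multivariate Regression with Gaussian VAR Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider testing for zero intercepts in $N$ regressions with $T$ observations and stationary Gaussian VAR($p$) errors. The order $p$ and a bound $\rho<1$ on the spectral radius are fixed, and the dynamics and covariance are otherwise unrestricted. Let $M=Np(1+\rho)/(1-\rho)$. If $M\ge(1+\delta)T$, every test has essentially trivial power against some alternative whose squared Sharpe ratio is exponentially large in $T$. This threshold is sharp. If $M\le(1-\delta)T$ and there are a fixed number of common factors with bounded sample Sharpe ratio, a GRS test with an enlarged critical value detects every squared Sharpe ratio above $\exp(C\log^2T)$. If also $N\ge2$ and $M\le cT/\log^2T$, the minimax detection boundary is of exact order $M/T$.

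## 1 Introduction

An asset pricing model is usually judged by whether the intercepts in a system of return regressions vanish. The test of Gibbons et al. (1989), the GRS test, is exact for serially independent normal errors. Its power depends on $\alpha'\Sigma^{-1}\alpha$, where $\alpha$ is the vector of intercepts and $\Sigma$ is the error covariance matrix. This quantity is the squared Sharpe ratio that the model leaves unexplained.

Several studies relax serial independence. Moriya and Noda (2025) assume VAR($p$) errors and derive Wald tests from Prais–Winsten (PW) and Cochrane–Orcutt (CO) feasible GLS estimators. They restrict the dynamics only through the location of the roots, and their theory holds the number $N$ of equations fixed. At $N=25$ and $T=200$, their 5% tests reject a true null in more than half of the replications. Moriya and Noda (2026) use a Durbin regression and the bootstrap to improve size control. Ma et al. (2024) let $N$ grow with $T$, but assume that one scalar filter drives all equations. These papers do not determine how large $N$ can be under a root condition alone.

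Impossibility results for autocorrelation robust inference, such as those of Pötscher (2002) and Preinerstorfer and Pötscher (2016), use rich classes of spectra or roots that approach the unit circle. In system identification, Tsiamis and Pappas (2021) show that weakly excited linear systems can be exponentially hard to estimate, and Naeem and Pajic (2023) study the ill-conditioning caused by large stable Jordan blocks. Ziemann (2022) bounds the sample covariance from below, at sample sizes that depend on norms and Gramians of the system. To our knowledge, none of this work gives a sharp threshold in terms of the roots.

In this note, we find that threshold for Gaussian errors. With $p$ fixed and spectral radius at most a fixed $\rho<1$, it is
$$\frac NT=\frac{1-\rho}{p(1+\rho)}.$$
Above it, no test that controls size can detect all alternatives with squared Sharpe ratio $e^{\kappa T}$, for some $\kappa>0$. Hence no bootstrap or other correction makes the Wald tests uniformly reliable there. Below it, with a fixed number of common factors whose sample Sharpe ratio is bounded, a squared Sharpe ratio of $\exp(C\log^2T)$ suffices. We also obtain the exact minimax order when $2\le N\le cT/\log^2T$.

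Section 2 states the model and the results, Section 3 relates them to existing tests, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model and Test

### 2.1 The Model

For $t=1,\dots,T$, let
$$Y_t=\alpha+Bx_t+e_t,\qquad e_t=\Phi_1e_{t-1}+\dots+\Phi_pe_{t-p}+\varepsilon_t,$$
where $Y_t\in\mathbb R^N$ and $x_t\in\mathbb R^k$. Write $\Phi(z)=I_N-\sum_j\Phi_jz^j$. We fix $p\ge1$, $k\ge0$ and $\rho\in[0,1)$.

**Assumption 1.** $\det\Phi(z)\ne0$ for $|z|<1/\rho$ (for all $z$ if $\rho=0$).

**Assumption 2.** The $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Omega)$ with $\Omega$ positive definite, and $e_t$ is stationary.

**Assumption 3.** The $x_t$ are nonrandom. The matrix $Z$ with rows $(1,x_t')$ has full column rank, and $T[(Z'Z)^{-1}]_{11}\le C_0$.

We call an error process *admissible* if it satisfies Assumptions 1 and 2. These are stronger than the corresponding assumptions of Moriya and Noda (2025), so our lower bounds also apply to their class of errors. Assumption 3 bounds the sample Sharpe ratio of the factors and is needed only for the upper bounds.

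Let $\Sigma=\operatorname{Var}(e_t)$, and let $\Lambda=\Phi(1)^{-1}\Omega\,\Phi(1)'^{-1}$ be the long-run covariance matrix. With mean-zero factors, $T\alpha'\Lambda^{-1}\alpha$ is the usual noncentrality parameter of the GLS Wald test. Put
$$\vartheta=\frac{1+\rho}{1-\rho},\qquad M=Np\,\vartheta .$$

A test of $H_0:\alpha=0$ may be randomized and may depend on $p$, $\rho$ and the regressors. Its size is the supremum of its null rejection probability over $B$ and all admissible errors. Fix $\gamma\in(0,1/2)$. The *detection boundary* $\Delta^*$ is the infimum of those $\Delta$ for which some test of size at most $\gamma$ has power at least $1-\gamma$ whenever $\alpha'\Sigma^{-1}\alpha\ge\Delta$.

Throughout, $\delta\in(0,1)$. The constants $c,C$ and the meaning of "large $T$" depend only on $p,\rho,k,C_0,\gamma,\delta$.

### 2.2 A Lower Bound for All Tests

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $M\ge(1+\delta)T$. There is $\kappa=\kappa(p,\rho,\delta)>0$ such that the following holds for large $T$. For every test, there are an admissible error process and an intercept with*
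$$\alpha'\Sigma^{-1}\alpha=\alpha'\Lambda^{-1}\alpha=e^{\kappa T}$$
*at which the power exceeds the size by at most $e^{-\kappa T}$. In particular, $\Delta^*\ge e^{\kappa T}$.*

**Proof.** See Appendix A.2.

An all-pass filter with pole $\rho$ delays low frequencies by $\vartheta$ periods. A VAR($p$) can contain a chain of about $Np$ such filters, and so can remember about $M$ periods although no root is near the unit circle. We show that, once $M$ exceeds $T$, the sample paths of $N-1$ equations can span the constant vector up to an exponentially small error. An intercept in the last equation is then confounded with its loadings on the other errors.

The proof sets $B=0$, so it also covers equation-specific regressors that are independent of the errors.

Call a statistic *invariant* if it is unchanged by $Y_t\mapsto AY_t$ for every nonsingular $A$. Let $i_j$ be the $j$th coordinate vector.

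**Corollary 1.** *Under the conditions of Theorem 1, there is one admissible process with $\Sigma=I_N$ for which the following holds. Its last coordinate is i.i.d. $\mathcal N(0,1)$ and independent of the others. With $B=0$, the laws of every invariant statistic under $\alpha=0$ and under $\alpha=e^{\kappa T/2}i_N$ are within $e^{-\kappa T}$ in total variation.*

### 2.3 Tests Based on the GRS Statistic

Let $\widehat\alpha$ be the OLS intercept and $\widehat\Sigma$ the residual covariance matrix with divisor $T$. Define $H=\widehat\alpha'\widehat\Sigma^{-1}\widehat\alpha$, with $H=\infty$ if $\widehat\Sigma$ is singular. This is the GRS statistic up to a known factor.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $T$ is large.*

*(i) If $M\le(1-\delta)T$, then $\Delta^*\le\exp(C\log^2T)$.*

*(ii) If $N\le(1-\delta)T$, then $\Delta^*\le e^{CT}$.*

*Each bound is attained by rejecting when $H$ exceeds a nonrandom critical value.*

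**Proof.** See Appendix A.3.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $T$ is large. If $N\ge2$ and $M\le T$, then*
$$\Delta^*\ge\frac{(1-2\gamma)^2}{3}\,\frac MT .$$
*If $M\le cT/\log^2T$, then $\Delta^*\le CM/T$, and a test based on $H$ attains this bound.*

**Proof.** See Appendix A.4.

The three theorems together give the threshold.

**Corollary 2.** *Suppose that Assumptions 1–3 hold and $N/T\to y\in(0,1)$. If $y<1/(p\vartheta)$, then $T^{-1}\log\Delta^*\to0$. If $y>1/(p\vartheta)$, then*
$$0<\liminf T^{-1}\log\Delta^*\le\limsup T^{-1}\log\Delta^*<\infty .$$

## 3 Comparison with Existing Tests

With common regressors, the GRS statistic and the PW and CO Wald statistics are invariant wherever they are defined. For the latter two, the statistic is the increase in a GLS criterion caused by imposing $\alpha=0$, and the criterion is unchanged when the data and coefficients are multiplied by $A$. By Corollary 1, these statistics can miss an exponentially large intercept even when critical values are computed from the true error process.

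This can happen while feasible GLS has ample degrees of freedom. Fitting the VAR requires roughly $N(p+1)<T$, and the threshold lies inside this range whenever $\rho>1/(2p+1)$. The table gives the spectral radius $(T-Np)/(T+Np)$ at which $M=T$, for $N=25$.

| | $p=1$ | $p=2$ | $p=4$ |
|---|---|---|---|
| $T=200$ | 0.778 | 0.600 | 0.333 |
| $T=400$ | 0.882 | 0.778 | 0.600 |
| $T=800$ | 0.939 | 0.882 | 0.778 |

These numbers only locate an asymptotic threshold. The designs of Moriya and Noda (2025), with $p=1$ and $\rho\le0.3$, lie below it, so Theorem 1 does not explain their over-rejections.

Unknown dynamics are also costly far below the threshold. With independent errors and $N\le T/2$, the noncentral $F$ distribution shows that the GRS test detects squared Sharpe ratios of order $\sqrt N/T$. By Theorem 3, the order becomes $N/T$ over the admissible class, even when $\rho=0$.

The upper bound in Theorem 3 uses consistency of $\widehat\Sigma$ relative to $\Sigma$, which fails when $N$ is proportional to $T$. Indeed, $N$ consecutive lags of one white noise form a limit of admissible processes. Onatski and Kargin (2024) show that the smallest eigenvalue of their sample covariance then tends to zero. Theorem 2(i) therefore needs a different argument.

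## 4 Conclusion

For Gaussian VAR errors restricted only by a bound on the spectral radius, uniform inference on the intercepts becomes exponentially hard when $Np(1+\rho)/(1-\rho)$ passes $T$. Results beyond that point need a further assumption. Our least favorable processes contain almost perfectly predictable portfolios, so a lower bound on $\Omega$ relative to $\Sigma$ is a natural candidate.

We have not determined the exact order of $\Delta^*$ for $cT/\log^2T<M\le(1-\delta)T$, where our bounds are $cM/T$ and $\exp(C\log^2T)$, or at $M=T$. The critical values in Theorem 2 establish sharpness and are too conservative for applied use.

## Appendix

We write $\int$ for integration over $\omega\in[-\pi,\pi]$ against $d\omega/2\pi$, with polynomials evaluated at $e^{i\omega}$. Spectral densities integrate to the variance. The lag operator is $L$, the vector of $T$ ones is $\iota$, and $\xi_t$ is i.i.d. $\mathcal N(0,1)$. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are Euclidean, operator and Frobenius.

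For a centered Gaussian vector $g$ with $\mathbb E|g|^2\le S$, diagonalization gives
$$\mathbb E\exp\{|g|^2/(4S)\}\le\sqrt2.\tag{1}$$

### A.1 Preliminary Lemmas

Let $s_t=(e_t',\dots,e_{t-p+1}')'$ and $\Gamma=\operatorname{Var}(s_t)$, which is positive definite. Let $u_t=\Sigma^{-1/2}e_t$, and let $U$ be the $T\times N$ matrix with rows $u_t'$.

**Lemma 1.** *For admissible errors, the spectral densities of $\Gamma^{-1/2}s_t$ and $u_t$ have trace at most $M$ at every frequency. Consequently $\mathbb E\,UU'\preceq MI_T$.*

**Proof.** Let $A$ be the companion matrix. Its $Np$ eigenvalues $\mu$ satisfy $|\mu|\le\rho$. The autocovariance of $\Gamma^{-1/2}s_t$ at lag $j$ has trace $\operatorname{tr}A^{|j|}$. Hence its spectral density has trace
$$\sum_\mu\operatorname{Re}\frac{1+\mu e^{-i\omega}}{1-\mu e^{-i\omega}}\le Np\vartheta .$$
Next, $u_t=O\Gamma^{-1/2}s_t$ with $OO'=I_N$, and such a map cannot increase the trace. Finally, $\mathbb E\,UU'$ is the Toeplitz matrix whose symbol is the trace of the spectral density of $u_t$. ∎

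Such sums of Poisson kernels are familiar from variance formulas in system identification (Ninness and Hjalmarsson, 2004).

**Lemma 2.** *Let $\chi$ be a real polynomial of degree at most $dp$, with $\chi(0)=1$ and no zeros in $|z|<1/\rho$. Let $q_1,\dots,q_d$ be real polynomials of degree at most $(d-1)p$. Then the spectral density of $y_t=(q_i(L)\chi(L)^{-1}\xi_t)_{i\le d}$ is a uniform limit of spectral densities of admissible $d$-dimensional processes.*

**Proof.** Let $r_t$ consist of $\chi(L)^{-1}\xi_t$ and its first $dp-1$ lags. Then $r_t=Ar_{t-1}+i_1\xi_t$, where $\det(I-zA)=\chi(z)$, and $\operatorname{Var}(r_t)$ is nonsingular.

We have $(y_t',\dots,y_{t-p+1}')'=Rr_t$, where the rows of the square matrix $R$ hold the coefficients of $z^jq_i(z)$ for $0\le j<p$. The determinant of $R$ is a polynomial in the coefficients of the $q_i$, and it is nonzero at $q_i=z^{(i-1)p}$. After an arbitrarily small perturbation of the $q_i$, we may therefore assume that $R$ is nonsingular.

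The stacked vector is then a VAR(1) with matrix $RAR^{-1}$. Its lower blocks are shifts of the previous stacked vector, whose variance is nonsingular, so $RAR^{-1}$ has companion form. Thus $y_t$ is a VAR($p$) with $\det\Phi=\chi$. Add $\eta I_d$ to its innovation covariance and let $\eta\downarrow0$. ∎

**Lemma 3.** *Let $\phi_1,\dots,\phi_r$ be orthonormal functions on the circle and let $f\ge0$ be bounded. The matrix $W=(\int f\phi_i\bar\phi_j)_{i,j}$ satisfies*
$$\log\det(I+W)\ge\int\log(1+f)\sum_j|\phi_j|^2 .$$

**Proof.** A unitary change of the $\phi_j$ makes $W$ diagonal and preserves $\sum_j|\phi_j|^2$. Apply Jensen's inequality with each probability density $|\phi_j|^2$. ∎

The next lemma drives both sides of the threshold. It combines the variational method for random quadratic forms, as used by Oliveira (2016), with the entropy form of the Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009).

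**Lemma 4.** *Let $G$ be a centered Gaussian matrix with $n$ columns and $\mathbb E\|G\|_F^2\le S$. Let $F(\omega)$ be measurable, real, positive semidefinite $n\times n$ matrices with $\int F=I_n$ and $\operatorname{tr}F\le M_0$. Define*
$$D(w)=\log\det\{I+\operatorname{Cov}(Gw)\},\qquad \Psi(w)=\int\log(1+w'Fw).$$
*For $\eta\in(0,1)$ and $\tau>0$, with probability at least $1-2e^{-\tau}$, all $w\in\mathbb R^n$ satisfy*
$$D(w)\le(1+\eta)M_0\,\Psi\big(\sqrt{6nS}\,w\big)+2|Gw|^2+6\tau+C_\eta,$$
*where $C_\eta$ depends only on $\eta$.*

**Proof.** *Step 1: a prior.* Write $F(\omega)=\sum_ic_i(\omega)\theta_i(\omega)\theta_i(\omega)'$ with unit eigenvectors $\theta_i$. Let $\mu=\int\sum_ic_i\delta_{\theta_i}$, a measure on the unit sphere. It has second-moment matrix $I_n$ and mass $n\le M_0$. Put
$$g(s)=e^{-s^2/2}+n^{-1}(1+s^2)^{-(1+\eta)/2}.$$
The geometric Brascamp–Lieb inequality (Ball, 1989) states that, for finitely supported $\mu$ with second-moment matrix $I_n$,
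$$\int_{\mathbb R^n}\exp\Big\{\int\log g(\theta'y)\,\mu(d\theta)\Big\}dy\le\Big(\int_{\mathbb R}g\Big)^n .$$
This extends to our $\mu$. By Carathéodory's theorem, on each cell of a fine partition of the sphere we can replace $\mu$ by a finitely supported measure with the same second moments. We then refine the partition and apply Fatou's lemma.

The right side is at most $(2\pi)^{n/2}e^{C_\eta}$. Let $\pi_0$ be the probability density proportional to the integrand on the left.

*Step 2: relative entropy.* Put $\psi(s)=-2\,\mathbb E\log g(s+\xi_0)-1$. The entropy of $\mathcal N(a,I_n)$ is $\frac n2\log(2\pi e)$, so
$$2\,\mathrm{KL}(\mathcal N(a,I_n)\,\|\,\pi_0)\le 2C_\eta+\int\psi(\theta'a)\,\mu(d\theta).$$
The first term of $g$ gives $\psi(s)\le s^2$. The second term and Jensen's inequality give $\psi(s)\le2\log n+(1+\eta)\log(2+s^2)$. Using the first bound for $|s|\le1$ and the second for $|s|>1$, we get
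$$\psi(s)\le(1+\eta)\log(1+3n^2s^2).$$
At each $\omega$, concavity and $\sum_ic_i\le M_0$ give
$$\sum_ic_i\log\{1+3n^2(\theta_i'a)^2\}\le M_0\log(1+3n^2a'Fa/M_0).$$
Since $n\le M_0$, it follows that
$$2\,\mathrm{KL}(\mathcal N(a,I_n)\,\|\,\pi_0)\le2C_\eta+(1+\eta)M_0\Psi(\sqrt{3n}\,a).\tag{2}$$

*Step 3: a uniform bound.* Let $\pi_1$ be the image of $\pi_0$ under $y\mapsto y/\sqrt S$. For each $y$, we have $\mathbb Ee^{-|Gy|^2/2}=e^{-D(y)/2}$. By Markov's inequality and (1), with probability at least $1-2e^{-\tau}$,
$$\int e^{\{D(y)-|Gy|^2\}/2}\pi_1(dy)\le e^\tau\quad\text{and}\quad\|G\|_F^2\le(4\tau+2)S .$$
Work on this event and let $\nu=\mathcal N(w,I_n/S)$. The variational inequality $\int f\,d\nu\le\mathrm{KL}(\nu\|\pi_1)+\log\int e^fd\pi_1$ yields
$$\int D\,d\nu\le|Gw|^2+(4\tau+2)+2\,\mathrm{KL}(\nu\|\pi_1)+2\tau .$$
Also,
$$\tfrac12\operatorname{Cov}(Gw)\preceq\operatorname{Cov}(Gy)+\operatorname{Cov}(G(y-w)).$$
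For positive semidefinite matrices, $\log\det(I+W_1+W_2)\le\log\det(I+W_1)+\operatorname{tr}W_2$. Averaging over $y\sim\nu$ therefore gives $D(w/\sqrt2)\le\int D\,d\nu+1$.

Apply (2) with $a=\sqrt S\,w$, replace $w$ by $\sqrt2\,w$, and enlarge $C_\eta$. ∎

We will use the Laguerre filters (see Wahlberg, 1991) built from
$$b(z)=\frac{z-\rho}{1-\rho z},\qquad\lambda(z)=\frac{\sqrt{1-\rho^2}}{1-\rho z}.$$
On the circle, $b=e^{i\theta(\omega)}$ for an increasing bijection $\theta$ of $[-\pi,\pi]$. Its derivative is $P=|\lambda|^2$, and $P(0)=\vartheta$. In particular, the functions $\lambda b^j$ are orthonormal.

### A.2 Proof of Theorem 1 and Corollary 1

*Step 1: the filters.* Set
$$r=\Big\lceil\frac{(1+\delta/2)T}{p\vartheta}\Big\rceil,\qquad \ell=\Big\lfloor\frac{\delta T}{8\vartheta}\Big\rfloor,\qquad\beta(z)=\Big(\frac{1+z}2\Big)^\ell .$$
For large $T$, the hypothesis gives $\ell+pr\le(N-1)p$. Define
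$$v^0_{j,t}=\beta(L)\lambda(L)b(L)^{p(j-1)}\xi_t\quad(j\le r),\qquad v^0_{j,t}=0\quad(r<j\le N-1).$$
Over the common denominator $(1-\rho z)^{p(r-1)+1}$, the numerators have degree at most $\ell+p(r-1)\le(N-2)p$. So Lemma 2 applies with $d=N-1$. Let $V^0$ be the $T\times(N-1)$ data matrix of $v_t^0$.

*Step 2: the columns of $V^0$ almost span $\iota$.* We compare two densities of degrees of freedom near frequency zero, in the spirit of Landau (1967).

Let $n=T+\ell\le(1+\delta/8)T$. Identify $w\in\mathbb R^n$ with the polynomial $\sum_{i<n}w_iz^i$. Define an $r\times n$ Gaussian matrix $G$ by
$$(Gw)_j=w(L)\lambda(L)b(L)^{p(j-1)}\xi_T .$$
Its entries have unit variance, so we take $S=rn$. Then $\sqrt{6nS}\le T^2$ for large $T$. Choose $F$ so that $w'F(\omega)w=|w(e^{i\omega})|^2$. This gives $\int F=I_n$ and $\operatorname{tr}F=n$.

Apply Lemma 4 with $\tau=T$ and $(1+\eta)(1+\delta/8)=1+\delta/4$. Since $\Psi(T^2w)\le\Psi(w)+4\log T$, with probability at least $1-2e^{-T}$,
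$$D(w)\le(1+\delta/4)T\,\Psi(w)+CT\log T\quad\text{whenever }Gw=0.\tag{3}$$

We next bound $D$ from below. The matrix $\operatorname{Cov}(Gw)$ has entries $\int|w|^2Pe^{ip(j-j')\theta}$. Restricting these integrals to $I_0=\{|\theta|\le\pi/p\}$ decreases it in the semidefinite order. The functions $\sqrt{pP}\,e^{ip(j-1)\theta}\mathbf 1_{I_0}$, $j\le r$, are orthonormal, and their squared moduli sum to $rpP$ on $I_0$.

Fix $\omega_0\in(0,\pi)$, depending only on $p,\rho,\delta$, such that $I_1=[-\omega_0,\omega_0]\subset I_0$ and $(1+\delta/2)P\ge(1+3\delta/8)\vartheta$ on $I_1$. Then $rpP\ge(1+3\delta/8)T$ on $I_1$. Lemma 3 with $f=|w|^2/p$ gives
$$D(w)\ge(1+3\delta/8)T\Big\{\int_{I_1}\log(1+|w|^2)-\log p\Big\}.\tag{4}$$

Now let $a\in\mathbb R^T$ be any unit vector with $V^{0\prime}a=0$. Put
$$a(z)=\sum_ta_tz^{T-t},\qquad s=\cos(\omega_0/2)^{-\ell},\qquad w=s\,a\,\beta .$$
Then $Gw=0$ and $w(1)=s\,a'\iota$. Outside $I_1$ we have $|w(e^{i\omega})|\le\sqrt T$, so
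$$\Psi(w)\le\int_{I_1}\log(1+|w|^2)+\log(1+T).$$
The coefficient in (4) exceeds that in (3) by $\delta T/8$. Hence $\Psi(w)\le C\log T$.

Let $\epsilon=T^{-1/2}$. The function $\log|w|$ is subharmonic, and the Poisson kernel at radius $1-\epsilon$ is at most $2/\epsilon$. Therefore $\log|w(z)|\le\Psi(w)/\epsilon$ on $|z|=1-\epsilon$. Since $w$ has degree less than $n$, the maximum principle for the reversed polynomial gives
$$\log|w(1)|\le\Psi(w)/\epsilon-n\log(1-\epsilon)\le C\sqrt T\log T .$$
On the other hand, $\log s\ge cT$. So there is $\kappa=\kappa(p,\rho,\delta)\in(0,1/3]$ such that $|a'\iota|\le e^{-3\kappa T}/2$ for all such $a$. By duality,
$$\operatorname{dist}(\iota,\operatorname{span}V^0)<e^{-3\kappa T}$$
with probability at least $1-2e^{-T}$.

The set of matrices that satisfy this strict inequality is open. By Lemma 2 and the portmanteau theorem, there is an admissible $(N-1)$-dimensional process $v_t$ whose data matrix $V$ satisfies it with probability at least $1-3e^{-T}$.

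*Step 3: two indistinguishable mixtures.* Let $\zeta_t$ be i.i.d. $\mathcal N(0,1)$ and independent of $v$. For $g\in\mathbb R^{N-1}$, put
$$e_t^g=(v_t',\ g'v_t+\zeta_t)' .$$
This is a nonsingular linear transformation of $(v_t',\zeta_t)'$ that fixes $i_N$. Hence $e^g_t$ is admissible, and $\alpha=e^{\kappa T/2}i_N$ satisfies $\alpha'\Sigma^{-1}\alpha=\alpha'\Lambda^{-1}\alpha=e^{\kappa T}$ for every $g$.

Set $B=0$ and draw $g\sim\mathcal N(0,\sigma^2I)$. The matrix $V$ has the same law under the null and alternative mixtures. Given $V$, the last column of the data is normal with covariance $I+\sigma^2VV'$, and its mean is $0$ or $e^{\kappa T/2}\iota$. By Pinsker's inequality, the total variation distance between the mixtures is at most
$$\mathbb E\min\Big\{1,\ \tfrac12e^{\kappa T/2}\big[\iota'(I+\sigma^2VV')^{-1}\iota\big]^{1/2}\Big\}.$$
As $\sigma\to\infty$, the bracket decreases to $\operatorname{dist}^2(\iota,\operatorname{span}V)$. The limit of the bound is thus at most $e^{-5\kappa T/2}+3e^{-T}<e^{-\kappa T}$ for large $T$. Fix a finite $\sigma$ for which the bound is below $e^{-\kappa T}$.

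The power of any test, averaged over $g$, is then at most its size plus $e^{-\kappa T}$. Some $g$ gives power no larger than this average, which proves Theorem 1.

Under either hypothesis, an invariant statistic has the same law for every $g$. Its law under each mixture is therefore its law at $g=0$. Replacing $v_t$ by $\operatorname{Var}(v_t)^{-1/2}v_t$ proves Corollary 1. ∎

### A.3 Proof of Theorem 2

Let $Q=I-Z(Z'Z)^{-1}Z'$, $h=Z(Z'Z)^{-1}i_1$ and $\widetilde\alpha=\Sigma^{-1/2}\alpha+U'h$. Then
$$H=T\,\widetilde\alpha'(U'QU)^{-1}\widetilde\alpha,\qquad\mathbb E|U'h|^2\le C_0M/T,\tag{5}$$
where the inequality follows from Lemma 1 and Assumption 3.

*Reduction.* Suppose that $\sigma\le1$ and that, for every admissible process,
$$\Pr\Big\{\min_{|v|=1}|QUv|\ge\sigma\Big\}\ge1-2/T.\tag{6}$$
By Markov's inequality, each of the events $|U'h|^2\le C_0M$ and $\|U\|_F^2\le T^3$ has probability at least $1-1/T$. Reject when $H>C_0MT/\sigma^2$. By (5), this test has size at most $3/T$.

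On the two events, $H\ge|\widetilde\alpha|^2/T^2$. Hence the power is at least $1-2/T$ whenever $\alpha'\Sigma^{-1}\alpha>4C_0MT^3/\sigma^2$. It remains to prove (6) with $\sigma=\exp(-C\log^2T)$ in case (i) and $\sigma=e^{-CT}$ in case (ii).

Let $F$ be the real part of the spectral density of $u_t$, and put $f_w=w'Fw$. Then $\operatorname{Cov}(Uw)$ is the Toeplitz matrix with symbol $f_w$. Moreover, $\int f_w=|w|^2$ and $f_w\le M|w|^2$.

*Part (i).* Put $\eta=\delta/4$, $m=\lceil(3k+5)/\eta\rceil$ and $D_0(w)=\log\det\{I+\operatorname{Cov}(Uw)\}$. We need two lower bounds on $D_0$. First, Lemma 3 with the functions $e^{it\omega}$, $t\le T$, gives
$$D_0(w)\ge T\Psi(w).\tag{7}$$

Second, let $|v|=1$ and let $q$ be a monic polynomial of degree less than $m$. The points of the circle within distance $1/(2mT)$ of a zero of $q$ have normalized measure at most $1/(2T)$. Since $f_v\le T$, they carry at most half of $\int f_v=1$. Therefore, for large $T$,
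$$\int|q|^2f_v\ge\tfrac12(2mT)^{-2m}\ge T^{-5m}.$$
The determinant of the leading $m\times m$ block of $\operatorname{Cov}(Uv)$ is a product of $m$ prediction error variances, each an integral of this form. Consequently,
$$D_0(w)\ge m\log(|w|^2T^{-5m})\ge m\log|w|\quad\text{if }|w|\ge T^{5m}.\tag{8}$$

Apply Lemma 4 with $G=QU$, $S=TN$, $M_0=M$ and $\tau=\log T$. Here $\sqrt{6nS}\le T^2$. The event in that lemma has probability at least $1-2/T$, and we work on it. Cauchy interlacing gives
$$D(w)\ge D_0(w)-(k+1)\log(1+M|w|^2).$$
If $|w|\ge T^{5m}$ and $|QUw|\le1$, then for large $T$,
$$\log(1+M|w|^2)\le3\log|w|,\qquad 2|Gw|^2+6\tau+C_\eta\le2\log|w|.$$
By (8) and the choice of $m$, every such $w$ satisfies
$$(1+\eta)M\,\Psi(T^2w)\ge D_0(w)-(3k+5)\log|w|\ge(1-\eta)D_0(w).$$
Put $K=(1-\eta)/\{(1+\eta)(1-\delta)\}>1$. Using $M\le(1-\delta)T$, (7) and (8), we obtain
$$\Psi(T^2w)\ge K\max\{\Psi(w),1/T\}.\tag{9}$$

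Let $J=\lceil2\log T/\log K\rceil$, and suppose that a unit vector $v$ has $|QUv|\le T^{-5m-2J}$. Then (9) applies to $w_j=T^{5m+2j}v$ for $j=0,\dots,J$. It gives
$$\Psi(w_{J+1})\ge K^{J+1}/T\ge T .$$
However, Jensen's inequality gives $\Psi(w_{J+1})\le\log(1+|w_{J+1}|^2)\le C\log^2T$. This is a contradiction for large $T$. Hence (6) holds with $\sigma=T^{-5m-2J}\ge\exp(-C\log^2T)$.

*Part (ii).* Let $|v|=1$ and $\chi=\det\Phi$. By the adjugate formula, $f_v=\sum_i|q_i|^2/|\chi|^2$ for polynomials $q_i$ of degree at most $Np$. On the circle, $(1-\rho)^{Np}\le|\chi|\le(1+\rho)^{Np}$. Since $\int f_v=1$, it follows that $\sum_i\int|q_i|^2\ge(1-\rho)^{2Np}$.

The Mahler measure $\mathcal M(q)=\exp\int\log|q|$ is multiplicative and satisfies
$$\mathcal M(q)^2\le\int|q|^2\le4^{\deg q}\mathcal M(q)^2.$$
Thus every polynomial $a$ of degree less than $T$ with $\int|a|^2=1$ satisfies
$$\int|a|^2f_v\ge4^{-T-Np}\vartheta^{-2Np}\ge e^{-2C_1T}$$
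for a constant $C_1>0$. That is, $\operatorname{Cov}(Uv)\succeq e^{-2C_1T}I$. Bounding the Gaussian density on the range of $Q$ gives
$$\Pr\{|QUv|\le2\sigma\}\le(2\sigma e^{C_1T})^{T-k-1}.$$

Take a $\sigma/T^2$-net of the unit sphere with at most $(3T^2/\sigma)^N$ points. If (the event in) (6) fails and $\|U\|\le T^2$, some net point has $|QUv|\le2\sigma$. The failure probability is therefore at most
$$1/T+(3T^2/\sigma)^N(2\sigma e^{C_1T})^{T-k-1}.$$
For large $T$ we have $T-k-1-N\ge\delta T/2$, and the choice $\sigma=e^{-4C_1T/\delta}$ makes this at most $2/T$. ∎

### A.4 Proof of Theorem 3

*Lower bound.* Let $n=(N-1)p+1\ge Np/2$. The filter $\lambda\sum_{j<n}b^j$ has denominator $(1-\rho z)^n$ and a numerator of degree at most $(N-1)p$. Its output has variance $n$ and long-run variance $n^2\vartheta$. Use it as the first coordinate in Lemma 2. This gives an admissible process with $\Lambda_{11}/\Sigma_{11}\ge M/3$.

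Put $\epsilon=(1-2\gamma)/\sqrt T$ and $\alpha=\epsilon\Lambda i_1/\sqrt{\Lambda_{11}}$. Then
$$\alpha'\Lambda^{-1}\alpha=\epsilon^2,\qquad\alpha'\Sigma^{-1}\alpha\ge\alpha_1^2/\Sigma_{11}\ge\epsilon^2M/3 .$$
Let $\bar\alpha$ stack $p$ copies of $\alpha$. Since $\alpha\alpha'\preceq\epsilon^2\Lambda$, the matrix $\bar\alpha\bar\alpha'$ is at most $\epsilon^2$ times the long-run covariance of $s_t$. Lemma 1 therefore gives $\bar\alpha'\Gamma^{-1}\bar\alpha\le\epsilon^2M$.

Split the likelihood into the first $p$ observations and the later innovations. The laws with intercepts $\alpha$ and $0$ then satisfy
$$2\,\mathrm{KL}=\bar\alpha'\Gamma^{-1}\bar\alpha+(T-p)\alpha'\Lambda^{-1}\alpha\le2\epsilon^2T .$$
By Pinsker's inequality, their total variation distance is less than $1-2\gamma$. No test of size $\gamma$ has power $1-\gamma$ at this alternative.

*Upper bound.* Let $R=\mathbb E\|U'U-TI\|$, and let $U_1,U_2$ be independent copies of $U$. The matrices $(U_1\pm U_2)/\sqrt2$ are also independent copies of $U$. Symmetrization thus gives
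$$R\le\mathbb E\|U_1'U_2+U_2'U_1\|\le2\,\mathbb E\|U_1'U_2\|.$$

Given $U_1$, the $N\times N$ matrix $W=U_1'U_2$ is centered Gaussian. Theorem 4.1.1 of Tropp (2015) states that such a matrix satisfies
$$\mathbb E\|W\|\le\big\{2\log(2N)\max(\|\mathbb EWW'\|,\|\mathbb EW'W\|)\big\}^{1/2}.$$
Lemma 1 gives $\mathbb E(WW'\mid U_1)\preceq MU_1'U_1$. Let $\widehat u(\omega)$ be the sum of the rows of $U_1$ weighted by $e^{it\omega}$. For a unit vector $v$,
$$\mathbb E(|Wv|^2\mid U_1)=\int|\widehat u|^2f_v\le\sup_\omega|\widehat u(\omega)|^2 .$$

Lemma 1 also gives $\mathbb E|\widehat u(\omega)|^2\le TM$. By Bernstein's inequality for trigonometric polynomials, $\sup|\widehat u|$ is at most twice the maximum over $7T$ equally spaced frequencies. Hence (1) gives $\mathbb E\sup|\widehat u|^2\le CTM\log T$. Combining these bounds with Jensen's inequality,
$$R^2\le C\log T\,\{M(T+R)+TM\log T\}.$$
So $R/T\le C(M\log^2T/T)^{1/2}$ when $M\log^2T\le T$.

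Lemma 1 further gives $\mathbb E\operatorname{tr}U'(I-Q)U\le(k+1)M$. If $M\le cT/\log^2T$ with $c$ small, it follows that $\mathbb E\|U'QU/T-I\|\le\gamma/4$. Put $\tau=2C_0M/(\gamma T)$. By Markov's inequality and (5), with probability at least $1-\gamma$,
$$\tfrac12I\preceq U'QU/T\preceq\tfrac32I\quad\text{and}\quad|U'h|^2\le\tau .$$
On this event, $H\le2\tau$ under the null, while $H\ge8\tau/3$ whenever $\alpha'\Sigma^{-1}\alpha\ge9\tau$. Rejecting when $H>2\tau$ shows that $\Delta^*\le9\tau$. ∎

## References

Ball, K. (1989), "Volumes of Sections of Cubes and Related Problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 251–260.

Carlen, E. A. and Cordero-Erausquin, D. (2009), "Subadditivity of the Entropy and Its Relation to Brascamp–Lieb Type Inequalities," *Geometric and Functional Analysis*, 19, 373–405.

Gibbons, M. R., Ross, S. A., and Shanken, J. (1989), "A Test of the Efficiency of a Given Portfolio," *Econometrica*, 57, 1121–1152.

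Landau, H. J. (1967), "Necessary Density Conditions for Sampling and Interpolation of Certain Entire Functions," *Acta Mathematica*, 117, 37–52.

Ma, H., Feng, L., Wang, Z., and Bao, J. (2024), "Testing Alpha in High Dimensional Linear Factor Pricing Models with Dependent Observations," arXiv:2401.14052.

Moriya, K. and Noda, A. (2025), "A Note on the Asymptotic Properties of the GLS Estimator in Multivariate Regression with Heteroskedastic and Autocorrelated Errors," arXiv:2503.13950.

Moriya, K. and Noda, A. (2026), "Finite-Sample Properties of Model Specification Tests for Multivariate Dynamic Regression Models," arXiv:2601.21272.

Naeem, M. A. and Pajic, M. (2023), "Spectral Statistics of the Sample Covariance Matrix for High Dimensional Linear Gaussians," arXiv:2312.05794.

Ninness, B. and Hjalmarsson, H. (2004), "Variance Error Quantifications That Are Exact for Finite-Model Order," *IEEE Transactions on Automatic Control*, 49, 1275–1291.

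Oliveira, R. I. (2016), "The Lower Tail of Random Quadratic Forms with Applications to Ordinary Least Squares," *Probability Theory and Related Fields*, 166, 1175–1194.

Onatski, A. and Kargin, V. (2024), "The Smallest Singular Value of Large Random Rectangular Toeplitz and Circulant Matrices," arXiv:2412.17091.

Pötscher, B. M. (2002), "Lower Risk Bounds and Properties of Confidence Sets for Ill-Posed Estimation Problems with Applications to Spectral Density and Persistence Estimation, Unit Roots, and Estimation of Long Memory Parameters," *Econometrica*, 70, 1035–1065.

Preinerstorfer, D. and Pötscher, B. M. (2016), "On Size and Power of Heteroskedasticity and Autocorrelation Robust Tests," *Econometric Theory*, 32, 261–358.

Tropp, J. A. (2015), "An Introduction to Matrix Concentration Inequalities," *Foundations and Trends in Machine Learning*, 8, 1–230.

Tsiamis, A. and Pappas, G. J. (2021), "Linear Systems Can Be Hard to Learn," arXiv:2104.01120.

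Wahlberg, B. (1991), "System Identification Using Laguerre Models," *IEEE Transactions on Automatic Control*, 36, 551–562.

Ziemann, I. (2022), "A Note on the Smallest Eigenvalue of the Empirical Covariance of Causal Gaussian Processes," arXiv:2212.09508.
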